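# A Two-Path Exchange Proof of the Convex Hull Theorem for the Single-Unit Commitment Problem with Ramping Constraints and Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-unit commitment problem (1UC) asks when to run one thermal generator, and at what output, subject to output bounds, minimum up- and down-times, ramp limits, and start-up and shut-down limits. Bacci, Frangioni, Gentile and Tavlaridis-Gyparakis proved that, for convex generation costs, the convex hull of its solutions is described by an extended formulation combining a shortest path model with perspective functions. We reprove this theorem in full with one elementary step. If a point of the relaxation sends flow along two different paths, flow can be shifted from either path to the other, with the variables of each arc scaled in proportion, until an arc empties. The point lies between the two results, and induction finishes the proof. The argument uses no duality. Unlike the derivations from known results on conic sets, it does not presuppose the integrality of the flow polytope.

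*Key words:* Unit Commitment problem, Ramp Constraints, Convex Hull, Perspective Function, Network Flows

## 1. Introduction

In the Unit Commitment (UC) problem, a set of generators must be scheduled to meet demand at least cost. Most of its constraints concern one generator at a time, so the strength of a UC formulation depends largely on how well it describes the single-unit commitment problem (1UC).

For a thermal unit with ramping constraints and convex generation costs, Bacci et al. (2024, Theorem 1) gave a polynomial-size extended formulation whose continuous relaxation is the convex hull of the feasible solutions. It joins the Dynamic Programming (DP) approach of Frangioni and Gentile (2006b) with the perspective reformulation (Ceria and Soares 1999, Frangioni and Gentile 2006a). Their proof starts from the integrality of the flow polytope and attaches one dispatch problem at a time. Each attachment is justified by a composition lemma, proved by constructing Karush–Kuhn–Tucker (KKT) multipliers. The simplest earlier route that we know combines flow integrality with a result of Shafiee and Kılınç-Karzan (2023): one decomposes the flow into paths, and then lifts the decomposition to the continuous variables.

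We prove the same theorem without either of these two stages. The proof shifts flow between two paths and uses induction on the number of arcs that carry flow. It needs only flow conservation, acyclicity and the definition of a convex function. Exchanging flow and scaling variables in proportion are both known devices. Our contribution is to merge them into one step that proves the whole nontrivial inclusion.

The paper is organized as follows. Section 2 defines (1UC), and Section 3 reviews earlier convex hull results. Section 4 describes the DP graph. Section 5 gives the formulation, the theorem and its proof. Section 6 compares the proof with its predecessors, and Section 7 concludes.

## 2. The Thermal Single-Unit Commitment Problem

Let $T=\{1,\dots,n\}$ be the time horizon, and write $T(h,k)=\{h,\dots,k\}$. A commitment divides $T$ into alternating *on-runs* and *off-runs*, which must last at least $\tau^+$ and $\tau^-$ periods, respectively. Time spent in the initial state before period 1 counts towards these minima, and the last run may be cut short by the horizon.

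The output is zero during an off-run. During an on-run $T(h,k)$, the outputs $q_t$ satisfy

$$
\begin{aligned}
& l\le q_t\le u && t\in T(h,k),\\
& -\Delta^-\le q_{t+1}-q_t\le \Delta^+ && t\in T(h,k-1),\\
& q_h\le \bar l,\qquad q_k\le \bar u .
\end{aligned}
\tag{1}
$$

Here $l,u$ are the output bounds, $\Delta^+,\Delta^-$ the ramp limits, and $\bar l,\bar u$ the start-up and shut-down limits. If the run was already in progress at time 0, the ramp limits from the given initial output replace the start-up limit. If it continues beyond the horizon, the shut-down limit is dropped.

Each period of an on-run costs a fixed amount plus $f(q_t)$, where $f:[l,u]\to\mathbb R$ is convex. Each start-up has a cost that may depend arbitrarily on the length of the preceding off-run. Problem (1UC) asks for a commitment and outputs of minimum total cost.

## 3. Literature review of convex hull descriptions

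Rajan and Takriti (2005) described the convex hull of the minimum up- and down-time constraints. With ramping and linear or piecewise-linear costs, exact extended formulations were given by Frangioni and Gentile (2015), Guan et al. (2018) and Knueven et al. (2018). The last of these extends Balas's theorem on unions of polyhedra to more general combinations governed by indicator variables. Bacci et al. (2019) showed that exactness can fail for nonlinear costs if the perspective function is omitted. Bacci et al. (2024) proved exactness when it is included.

A parallel line of work treats indicator variables in general. Wei et al. (2020, Theorem 3) use conjugate functions to obtain the closed convex hull for separable convex costs, with arbitrary constraints on the indicators but no further constraints on the continuous variables. Kılınç-Karzan et al. (2020, Theorem 1) allow homogeneous conic constraints, under closedness and pointedness assumptions. Their analysis of extreme points already scales each block of continuous variables in proportion to the variable that governs it, as we do in (6) below.

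The closest result is Proposition 1 of Shafiee and Kılınç-Karzan (2023). Let $Y\subseteq\{0,1\}^m$, and let each $K_i$ be a convex cone containing the origin. The proposition states that the convex hull of

$$\{(w,y): y\in Y,\ M_iw_i+r_iy_i\in K_i \text{ for all } i\}$$

is obtained by replacing $Y$ with $\operatorname{conv}(Y)$. Together with the convexity of the perspective and the flow decomposition theorem (Ahuja et al. 1993, §3.5), it implies Theorem 1 below.

Finally, pushing flow in either direction until an arc empties is the classical argument for the existence of cycle-free flows (Ahuja et al. 1993, §11.2). We borrow this idea and the proportional scaling, but invoke none of the results in this section.

## 4. The dynamic programming graph

We use the graph $G=(N,A)$ of Bacci et al. (2024). Its nodes are a source $s$, a sink $d$, and nodes $OFF_t$ and $ON_t$ for $t\in T$. Its arcs represent the admissible runs:

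- An *ON arc* $(OFF_h,ON_k)$ represents the on-run $T(h,k)$.
- An *OFF arc* $(ON_k,OFF_r)$ represents the off-run $T(k+1,r-1)$.
- Arcs leaving $s$ or entering $d$ represent initial or final runs, and are of type ON or OFF accordingly.

A commitment is thus represented by an $s$–$d$ path. Let $c_a$ be the fixed or start-up cost of arc $a$, and let $A_{ON}$ be the set of ON arcs. For $a\in A_{ON}$, let $T_a$ be its set of periods, write its system (1) as $B_aq\le b_a$, and put

$$D_a=\{q\in\mathbb R^{T_a}:B_aq\le b_a\},\qquad F_a(q)=\sum_{t\in T_a}f(q_t).$$

Only two properties of these data will be used.

**(P1)** $G$ is finite and has no directed cycle. No arc enters $s$, and no arc leaves $d$.

**(P2)** For each $a\in A_{ON}$, the system $B_aq\le b_a$ includes the bounds $l\le q_t\le u$, and $F_a$ is real-valued and convex on $D_a$.

Property (P1) holds because all arcs go forward in the order $s,OFF_1,ON_1,\dots,OFF_n,ON_n,d$. Property (P2) follows from (1) and the convexity of $f$. The polytopes $D_a$ are allowed to be empty.

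## 5. The convex hull for the thermal single-unit problem

Each arc $a$ has a flow variable $y_a$. Each ON arc also has output variables $p^a\in\mathbb R^{T_a}$ and a cost variable $z_a$. Let $E$ be the node-arc incidence matrix of $G$, so that $(Ey)_v$ is inflow minus outflow at $v$. Let $\delta_s=-1$, $\delta_d=1$, and $\delta_v=0$ otherwise. Formulation (26) of Bacci et al. (2024) minimizes $\sum_{a\in A}c_ay_a+\sum_{a\in A_{ON}}z_a$ subject to

$$Ey=\delta,\qquad y\ge 0, \tag{2}$$

$$B_ap^a\le y_ab_a\qquad a\in A_{ON}, \tag{3}$$

$$z_a\ge y_aF_a(p^a/y_a)\qquad a\in A_{ON}. \tag{4}$$

If $y_a>0$, then (3) says that $p^a/y_a\in D_a$. If $y_a=0$, the bounds in (3) force $p^a=0$, and the right-hand side of (4) is read as $0$, as usual.

Let $C$ be the set defined by (2)–(4). Let $S$ be the set of points of $C$ in which $y$ is the incidence vector $\chi^P$ of an $s$–$d$ path $P$. For such a point, (3) and (4) say that $p^a\in D_a$ and $z_a\ge F_a(p^a)$ on the ON arcs of $P$, and that $p^a=0$ and $z_a\ge0$ on the other ON arcs. Thus $S$ is the set of feasible solutions of (1UC), with costs in epigraph form.

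**Theorem 1** (Bacci et al. 2024). *Under (P1) and (P2), and in particular for every instance of (1UC) with convex generation cost, $C=\operatorname{conv}(S)$.*

*Proof.* Split a point $\xi$ into *blocks*: $\xi_a=(y_a,p^a,z_a)$ for an ON arc, and $\xi_a=y_a$ for an OFF arc. Every constraint other than $Ey=\delta$ involves a single block, and it remains satisfied when that block is multiplied by a nonnegative number.

*The inclusion $\operatorname{conv}(S)\subseteq C$.* The constraints of an arc are also preserved by adding two blocks that satisfy them. This is clear for the linear constraints. For (4), dropping the arc index, it follows from

$$(y+y')\,F\Big(\frac{p+p'}{y+y'}\Big)\le y\,F\Big(\frac{p}{y}\Big)+y'F\Big(\frac{p'}{y'}\Big). \tag{5}$$

If $y,y'>0$, this is the convexity of $F$. Otherwise $(y,p)$ or $(y',p')$ is zero, and equality holds. Hence $C$ is convex, and it contains $S$.

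*The inclusion $C\subseteq\operatorname{conv}(S)$.* Let $\xi\in C$, call an arc *active* if $y_a>0$, and use induction on the number of active arcs. Some arc leaving $s$ is active. By flow conservation and (P1), every active arc extends forwards and backwards to an $s$–$d$ path of active arcs. If there is only one such path, it therefore carries the whole unit of flow, and $\xi\in S$.

Otherwise take two such paths $P\ne Q$. Neither contains the other, so we can define the positive numbers

$$\alpha=\min_{a\in P\setminus Q}y_a,\qquad \beta=\min_{a\in Q\setminus P}y_a .$$

Put $g=\chi^P-\chi^Q$, so that $Eg=0$. Obtain $\xi(\theta)$ from $\xi$ by changing only the blocks on these two paths:

$$\xi_a(\theta)=\Big(1+\theta\,\frac{g_a}{y_a}\Big)\,\xi_a\qquad a\in P\cup Q. \tag{6}$$

The flow of $\xi(\theta)$ is $y+\theta g$, and $E(y+\theta g)=\delta$. For $-\alpha\le\theta\le\beta$ the multipliers in (6) are nonnegative, so $\xi(\theta)\in C$.

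At each end of this interval an active arc has become inactive, and no new arc is active. By induction, $\xi(-\alpha)$ and $\xi(\beta)$ belong to $\operatorname{conv}(S)$. Since $\xi(\theta)$ is affine in $\theta$, the point $\xi=\xi(0)$ lies on the segment between them. Hence $\xi\in\operatorname{conv}(S)$. □

The other usual forms of the statement follow at once.

**Binary variables.** The set $S$ consists exactly of the points of $C$ with binary $y$. Indeed, by Theorem 1 such a $y$ is a convex combination of path vectors. Being binary, it equals every path vector that has positive weight.

**Closed convex hull.** Suppose that $f$ is continuous on $[l,u]$, as it is whenever it is convex on all of $\mathbb R$. Then $|y_aF_a(p^a/y_a)|\le n\,y_a\max_{[l,u]}|f|$. The right-hand side of (4) is therefore continuous on the polyhedron (2)–(3), including where $y_a=0$. Hence $C$ is closed, and $C=\overline{\operatorname{conv}}(S)$ as well.

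**Original variables.** The commitment in period $t$, the output in period $t$ and the total cost are

$$\sum_{a\in A_{ON}:\,t\in T_a}y_a,\qquad \sum_{a\in A_{ON}:\,t\in T_a}p^a_t,\qquad \sum_{a\in A}c_ay_a+\sum_{a\in A_{ON}}z_a .$$

These are linear in $\xi$, and linear maps commute with convex hulls. The formulation is therefore exact in these variables too.

## 6. Comparison with earlier proofs

Every route to Theorem 1 discussed here uses the convexity of the perspective, inequality (5). The table lists what each needs in addition.

| Route | Results taken as given | Remaining argument |
|---|---|---|
| Bacci et al. (2024) | Flow integrality; the hull for a single arc; duality and KKT theory | Prove the composition lemma and apply it arc by arc |
| Via Kılınç-Karzan et al. (2020) | Flow integrality; representation of a closed, line-free convex set by extreme points and rays | Check closedness and pointedness; analyze recession directions and extreme points |
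| Via Shafiee and Kılınç-Karzan (2023) | Flow integrality, in the form $y=\sum_P\lambda_P\chi^P$ | Lift each path by a three-case rule; check feasibility in each case; check that the lifts average to $\xi$ |
| Section 5 | None | The exchange (6), with induction |

The gain over the third route is smaller than the gain over the first two, but it can be stated exactly. If $p$ and $z$ are erased from our induction, what remains is an elementary proof that a unit flow in an acyclic graph is a convex combination of paths. That is the fact from which the third route *starts*. Restoring $p$ and $z$ only requires writing the flow update as the multiplication (6), so no separate lifting stage is left.

In particular, arcs without flow and slack in (4) need no treatment in the induction. The former are never touched, and the latter is scaled with its block. No averaging identity has to be checked either, because (6) is a straight line through $\xi$. The price is generality: the two conic results apply to arbitrary sets of binary vectors, whereas our exchange relies on paths.

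## 7. Conclusions

We have given a self-contained proof that the DP formulation describes the convex hull of (1UC) with ramping constraints and convex generation costs. Convexity of the cost is used only to show that the relaxation is convex. The reverse inclusion holds because each arc has its own variables and homogeneous constraints, so those variables can follow the flow when it moves from one path to another.

Since only (P1) and (P2) are used, the proof applies unchanged to time-dependent ramp limits, further linear constraints within an on-run, and real-valued convex costs that couple the periods of a run. It does not cover constraints that link the outputs of different runs, such as a fuel budget over the whole horizon.

## References

Ahuja RK, Magnanti TL, Orlin JB (1993) *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall).

Bacci T, Frangioni A, Gentile C (2019) A counterexample to an exact extended formulation for the single-unit commitment problem. Research Report 19-03, IASI-CNR.

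Bacci T, Frangioni A, Gentile C, Tavlaridis-Gyparakis K (2024) New mixed-integer nonlinear programming formulations for the unit commitment problems with ramping constraints. *Operations Research*, doi:10.1287/opre.2023.2435.

Ceria S, Soares J (1999) Convex programming for disjunctive convex optimization. *Mathematical Programming* 86:595–614.

Frangioni A, Gentile C (2006a) Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming* 106:225–236.

Frangioni A, Gentile C (2006b) Solving nonlinear single-unit commitment problems with ramping constraints. *Operations Research* 54(4):767–775.

Frangioni A, Gentile C (2015) New MIP formulations for the single-unit commitment problems with ramping constraints. Research report, IASI-CNR.

Guan Y, Pan K, Zhou K (2018) Polynomial time algorithms and extended formulations for unit commitment problems. *IISE Transactions* 50(8):735–751. arXiv:1608.00042.

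Kılınç-Karzan F, Küçükyavuz S, Lee D, Shafieezadeh-Abadeh S (2020) Conic mixed-binary sets: Convex hull characterizations and applications. arXiv:2012.14698.

Knueven B, Ostrowski J, Wang J (2018) The ramping polytope and cut generation for the unit commitment problem. *INFORMS Journal on Computing* 30(4):739–749.

Rajan D, Takriti S (2005) Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628.

Shafiee S, Kılınç-Karzan F (2023) Constrained optimization of rank-one functions with indicator variables. arXiv:2303.18158.

Wei L, Gómez A, Küçükyavuz S (2020) Ideal formulations for constrained convex optimization problems with indicator variables. arXiv:2007.00107.
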